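\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\def\Reals{{\mathbb R}}
\def\Cx{{\mathbb C}}
\def\Tr{{\mathsf T}}
\def\id{\mathrm{id}}
\def\dv{\operatorname{div}}
\def\cA{{\mathcal A}}
\def\cM{{\mathcal M}}
\def\cW{{\mathcal W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Depth and Width of Quadratic Neural ODEs for Exact Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much depth and width a neural ordinary differential equation with quadratic dynamics needs to compute a function of $d$ variables with zero error. Depth is the time horizon when controls and states are bounded by one. For each individual function, the least depth is of order $\log(1/\rho)$, where $\rho$ is the distance from the input cube to the nearest complex singularity. The lower bound holds at every width, and $d+3$ states attain it. Further width matters when the read-out is also bounded. Up to logarithmic factors, width $W>d$, depth $T$, and read-out norm $e^G$ suffice for all holomorphic functions bounded by one on the $\rho$-neighborhood of the cube if and only if $T(T+G)^{W-d}\gtrsim\rho^{-d}$. With a read-out of unit norm, the optimal depth is therefore $\rho^{-d/(W-d+1)+o(1)}$.
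\end{abstract}

\section{Introduction}\label{sec:introduction}

The theory of the differential analyzer began with an exact description of its output. Shannon \cite{Shannon} and Pour-El \cite{PourEl} identified the functions of time that it generates with the differentially algebraic ones. Approximation theorems came later: Rubel \cite{Rubel} found one algebraic differential equation whose solutions are dense among continuous functions, and Bournez and Pouly \cite{BP} obtained the same property for a polynomial initial value problem.

A quadratic neural ODE is a differential analyzer whose coefficients vary in time and whose input is its initial state. Hanson and Raginsky \cite{HR} used this model to ask how much of the power of a deep network comes from depth and how much from width. They approximated the unit ball of $\cW^{n,\infty}([0,1]^d)$ to accuracy $\epsilon$ with $O(\epsilon^{-1/n})$ states and $O(\epsilon^{-(d-1)/n})$ constant control segments. They also approximated $\tanh$ networks, using three states for each neuron in a layer. They suggested measuring depth by stiffness, which accounts for the size of the controls and of the state. Their results are upper bounds, and leave open what either resource is needed for.

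Control theory gives general answers to the qualitative question. Five vector fields of degree at most two interpolate any finite set of distinct inputs and distinct targets \cite{CLT}. Generic systems steer finite ensembles exactly, and a bracket condition steers continua approximately \cite{AS}; see \cite{LLS}, \cite{TG} for universal approximation theorems. Exact results on a continuum are proved in \cite{AC}, \cite{KK}, where the controls may be arbitrary functions of the state. On the quantitative side, \cite{AHZ} trades neurons against switches in ReLU models. The closest work is that of Cheng, Li, Lin, and Shen \cite{CLLS}, who study the least time in which a map can be approximated arbitrarily well. They identify it with a sub-Finsler distance, which they evaluate in closed form for ReLU flows on an interval. These works do not determine the least time for quadratic dynamics, or its dependence on the number of states.

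We answer both questions for exact computation. Section \ref{sec:model} fixes the model and the measure of depth, and Section \ref{sec:main} contains the results and proofs. Theorem \ref{thm:depth} concerns a single target $f$. It can be computed exactly if and only if it is real-analytic, and then $d+1$ states suffice. At every width $W\ge d+3$, the least depth is of order $\log(1/\rho)$, where $\rho$ is the distance to the singularities of $f$. Theorem \ref{thm:tradeoff} also charges for the norm $e^G$ of the read-out. For the unit ball of functions holomorphic within distance $\rho$, it locates the boundary of the feasible triples $(W,T,G)$ at
\begin{equation*}
T\,(T+G)^{W-d}\approx\rho^{-d},
\end{equation*}
up to powers of $\log(1/\rho)$. As applications, every $\tanh$ network is computed exactly by $d+3$ states, and Sobolev balls are approximated at any fixed width $W>d$ in depth $\epsilon^{-d/(n(W+1))+o(1)}$.

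The proofs draw on several classical ideas. Lemma \ref{lem:correct} is a quantitative relative of Anders\'en--Lempert approximation \cite{AL}, and we use it in a Newton iteration with loss of domain \cite{Moser}. Our shears form shift-like automorphisms \cite{BedP}, and composing infinitely many of them to push a submanifold outward is familiar from holomorphic embedding theory \cite{FGR}. We also use the Fibonacci trace map \cite{KKT}, separation of singularities \cite{Aronszajn}, and metric entropy \cite{KT}. The main new step is to recover the domain lost in each Newton step by folding the input surface, at summable cost and with explicit bounds.

\section{Model description}\label{sec:model}

Following \cite{HR}, we consider the system $\dot y=X_t(y)$ on $\Reals^W$ given by
\begin{equation}\label{eq:ode}
\dot y_i=b_i(t)+\sum_j a_{ij}(t)y_j+\sum_{j,k}q_{ijk}(t)y_jy_k,
\end{equation}
with bounded measurable controls and $y(0)=(x,0)$. It \emph{computes} $f:[0,1]^d\to\Reals$ if, for some $c\in\Reals^W$, the solution exists on $[0,T]$ and $c^\Tr y(T)=f(x)$ for every $x\in[0,1]^d$. We write $|\cdot|$ for the maximum norm of a vector. The \emph{size} of a quadratic vector field is
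\begin{equation*}
|X|=\max_i\Big(|b_i|+\sum_j|a_{ij}|+\sum_{j,k}|q_{ijk}|\Big).
\end{equation*}
The ODE is \emph{normalized} if $|X_t|\le1$ and $|y(t)|\le1$ for all times and inputs. Its Jacobian along trajectories then has norm at most $2$, so the horizon bounds the total stiffness. We call $T$ its \emph{depth}, $W$ its \emph{width}, and $\|c\|_1$ its \emph{gain}. The number of switches is not restricted. Let $T_W(f)$ be the infimum of the depths of normalized ODEs of width $W$ that compute $f$. Unused states can stay at zero, so $T_W(f)$ is nonincreasing in $W$.

The \emph{cost} of a control is $\int|X_t|\,dt$, and its \emph{flow} is the map from initial to terminal states. To \emph{apply} a field means to run it for unit time. Reversing time and the sign of the control inverts the flow at the same cost. Suppose that a control has cost $\gamma$ and keeps all input trajectories bounded by $b\ge1$. Contract the state by $1/b$, replace $X_t(y)$ by $X_t(by)/b$, and reparametrize time. The result is a normalized ODE of depth at most $\log b+b\gamma$ that computes the same function with $b$ times the gain. It therefore suffices to bound costs and to keep states bounded by a constant.

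Flows are holomorphic in complex initial states, and we will use two estimates for them.
\begin{itemize}
\item[(E1)] Under a control of cost at most $1/25$, a trajectory with $|y(0)|\le4$ stays bounded by $5$.
\item[(E2)] If a trajectory is bounded by $b\ge1$ under a control of cost $\gamma$, then an initial perturbation of size at most $e^{-3b\gamma}$ grows by a factor of at most $e^{3b\gamma}$.
\end{itemize}
The first follows from $|X(y)|\le25|X|$ for $|y|\le5$. The second follows from Gr\"onwall's inequality, since $|X(y+v)-X(y)|\le3b|X||v|$ for $|y|\le b$ and $|v|\le1$.

A holomorphic map is \emph{real} if it commutes with complex conjugation. Let $D_\rho\subset\Cx$ be the open $\rho$-neighborhood of $[0,1]$. We call $f$ \emph{analytic} if it extends holomorphically to some $D_\rho^d$, and let $\rho(f)$ be the largest such $\rho\le1/2$. Let $\cA_\rho$ be the set of real holomorphic functions on $D_\rho^d$ that are bounded by $1$.

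\section{Main results}\label{sec:main}

Throughout, $m=W-d\ge1$, and states are written $y=(x,z)\in\Cx^d\times\Cx^m$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $d$ and $W$. We put $\Lambda=\log(1/\rho)$ and $K=[-2,2]^d$. We write $B_R=\{y\in\Cx^W:|y|<R\}$ and $|P|_R=\sup_{B_R}|P|$. The relation $F\doteq F'$ means that two maps have the same values and first derivatives at every point of $K\times\{0\}$. Finally,
\begin{equation*}
E_r=\{2\cosh\zeta:|\mathrm{Re}\,\zeta|<r\}
\end{equation*}
is the ellipse with semiaxes $2\cosh r$ and $2\sinh r$, and $E_0=[-2,2]$. For $0<\rho\le1/2$, the closure of $E_\rho$ lies in $4D_\rho-2$.

Four lemmas lead to the first theorem. Lemma \ref{lem:correct} cancels most of a small holomorphic error, but leaves a remainder on a smaller polydisc. Lemma \ref{lem:fold} restores the radius, using the fact that the inputs occupy a surface of positive codimension. Lemma \ref{lem:start} provides the initial radius, and Lemma \ref{lem:exact} runs the iteration.

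\begin{lemma}\label{lem:correct}
There are $r_*\in(0,1)$ and $L_*$, depending only on $W$, with the following property. Let $L\ge L_*$ and $1\le R\le e^{L/10}$, and let $P:B_R\to\Cx^W$ be real holomorphic with $|P|_R\le e^{-L}$. Then there is a sequence of at most $L^W$ quadratic fields, each of size at most $W/R$, whose flow $\Phi$ satisfies
\begin{equation*}
|\Phi(y+v)-y-v-P(y)|\le e^{-4L/3}
\end{equation*}
for all $y\in B_{r_*R}$ and $|v|\le e^{-L/2}$.
\end{lemma}

\begin{proof}
First let $R=1$, and put $k=\lfloor L/(100W)\rfloor$. Write the Taylor polynomial of $P$ of degree $k+2$ as
\begin{equation*}
P_{\mathrm{aff}}(y)+\sum_{p\le q}y_py_q\,U^{pq}(y),
\end{equation*}
where $P_{\mathrm{aff}}$ is affine, and each $U^{pq}$ is a vector field of degree at most $k$ with coefficients bounded by $e^{-L}$.

\noindent\textbf{Step 1} (interpolation): Fix $U=U^{pq}$ and set $V=U-y\,\dv U/(W-1)$. By Euler's identity, the homogeneous parts of degree $l\ge1$ satisfy $\dv V_l=-l\,\dv U_l/(W-1)$. Hence
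\begin{equation}\label{eq:UV}
U_0=V_0,\qquad U_l=V_l-y\,\dv V_l/l .
\end{equation}
For $a\in\{0,1/k,\dots,1\}^W$, let $\sum_\alpha\ell_{a,\alpha}y^\alpha$ be the tensor Lagrange polynomial of the node $a$. Then $\sum_aa^\beta\ell_{a,\alpha}=\delta_{\alpha\beta}$ for $\alpha,\beta\in\{0,\dots,k\}^W$, and
\begin{equation*}
\sum_{a,\alpha}|\ell_{a,\alpha}|\le\Big(\sum_{i=0}^k\frac{(2k)^k}{i!\,(k-i)!}\Big)^W\le(4e)^{kW}.
\end{equation*}
Let $V_\alpha$ be the coefficient of $y^\alpha$ in $V$, let $|\alpha|$ denote total degree, and define $v_a=\sum_\alpha\ell_{a,\alpha}V_\alpha\,\alpha!/|\alpha|!$. The multinomial theorem gives $\sum_av_a(a^\Tr y)^l=V_l$ for $l\le k$. Taking divergences and using \eqref{eq:UV}, we get
\begin{equation}\label{eq:moments}
\sum_a\frac{v_a-(a^\Tr v_a)\,y}{1-a^\Tr y}=U(y)+(\text{terms of degree}>k).
\end{equation}

\noindent\textbf{Step 2} (conjugation): Put $Q_a=\sum_{p\le q}y_py_qv_a^{pq}$. The quadratic field $(a^\Tr y)y$ has flow $g_a(y)=y/(1-a^\Tr y)$, and $Dg_a(y)^{-1}=(1-a^\Tr y)(I-ya^\Tr)$. Applying $(a^\Tr y)y$, $Q_a$, and $-(a^\Tr y)y$ in turn is therefore the same as applying
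\begin{equation*}
X_a(y)=\frac{Q_a(y)-(a^\Tr Q_a(y))\,y}{1-a^\Tr y}.
\end{equation*}
Our sequence consists of $P_{\mathrm{aff}}$ and these triples, so its length is $1+3(k+1)^W\le L^W$. Let $r_1=1/(4W)$. For large $L$, the bound in Step 1 gives
\begin{equation*}
|P_{\mathrm{aff}}|_{r_1}+\sum_a\big(|X_a|_{r_1}+|Q_a|\big)\le e^{-0.95L}.
\end{equation*}
By \eqref{eq:moments}, the map $P_{\mathrm{aff}}+\sum_aX_a-P$ vanishes to order $k+3$ at the origin. With $r_*=e^{-100W}r_1$, the Schwarz lemma bounds it by $2e^{-1.95L}$ on $B_{r_*}$.

Under $P_{\mathrm{aff}}$ and the fields $X_a$, the trajectory from $y+v$ stays within $2e^{-L/2}$ of $y$. There, by Cauchy's estimates, the Lipschitz constants of these fields sum to at most $Ce^{-0.95L}$. Freezing each field at $y$ gives
\begin{equation*}
|\Phi(y+v)-y-v-P(y)|\le Ce^{-1.45L}.
\end{equation*}

\noindent\textbf{Step 3} (scaling): For general $R$, treat $P(Ry)/R$ and scale back. The homogeneous quadratic fields had size at most $W$, and their sizes are now divided by $R$. The affine field is again the affine part of $P$, of size at most $(W+1)e^{-L}\le W/R$. The error is at most $CRe^{-1.45L}\le e^{-4L/3}$.
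\end{proof}

We now describe the folds. Set $(s_{1-m},\dots,s_0)=z$ and $(s_1,\dots,s_d)=x$, and continue by
\begin{equation}\label{eq:rec}
s_{i+d}=\kappa_is_i^2-\beta_i+\lambda_is_{i-m},\qquad i\ge1,
\end{equation}
where $\kappa_i,\lambda_i\in(0,1]$ and $\beta_i\in\{0,2\}$. The value $s_i$ is stored in coordinate $i$ modulo $W$, so the $i$th update overwrites $s_{i-m}$. We perform it by contracting that coordinate and then adding $\kappa_is_i^2-\beta_i$ to it, at cost $\log(1/\lambda_i)+\kappa_i+\beta_i$. The flow $H_n$ of the first $n$ updates is a polynomial automorphism with coordinates $s_{n-m+1},\dots,s_{n+d}$. A \emph{fold} consists of $d$ consecutive updates.

We will treat the $s_i$ as symbols with positive weights. The \emph{mass} of a power series is the number obtained by replacing each coefficient by its absolute value and each symbol by its weight. Mass is subadditive and submultiplicative. For a vector of series, we take the largest mass of a coordinate.

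Suppose that all weights equal $w\ge2$, and that the state $H_n$ is perturbed by a vector of series of mass at most $1$. During the next fold, the perturbations obey
\begin{equation}\label{eq:propagate}
e_{i+d}=\kappa_ie_i(2s_i+e_i)+\lambda_ie_{i-m},\qquad n<i\le n+d .
\end{equation}
Both $e_i$ and $e_{i-m}$ belong to the initial perturbation. One fold therefore multiplies its mass by at most $3w$, and introduces no symbol beyond $s_{n+d}$.

\begin{lemma}\label{lem:fold}
Let $\kappa=\min_{i\le n}\kappa_i$, $\lambda=\min_{i\le n}\lambda_i$, and $6\le w\le w'\le\kappa w^2/3$. Assume that $|s_i|\le5$ on $K\times\{0\}$ for $i\le n+d$. Give $s_i$ weight $w$ for $i\le n$, and weight $w'$ for $n<i\le n+d$. For every real power series $F$ of finite mass in these symbols, there is a real holomorphic $P$ on $B_{w'}$ such that $P\circ H_n\doteq F$ and
\begin{equation*}
|P|_{w'}\le(2w'/\lambda)^{4m2^{n/m}}\,\mathrm{mass}(F).
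\end{equation*}
\end{lemma}

\begin{proof}
Rewrite each monomial of $F$ by the rules
\begin{alignat*}{2}
s_i^2&\to(s_{i+d}+\beta_i-\lambda_is_{i-m})/\kappa_i,\quad&&1\le i\le n,\\
s_i^2&\to0,&&i\le0 .
\end{alignat*}
Both rules preserve values and first derivatives on $K\times\{0\}$. They lower the degree, so the rewriting of a monomial terminates. They do not increase mass, because $(w'+2+w)/\kappa\le w^2$. All series involved converge uniformly in a complex neighborhood of $K\times\{0\}$. We may therefore assume that each $s_i$ with $i\le n$ occurs at most once in each monomial.

Now express these $s_i$ as polynomials in the coordinates of $H_n$, using
\begin{equation*}
s_{i-m}=(s_{i+d}+\beta_i-\kappa_is_i^2)/\lambda_i .
\end{equation*}
Put $b_0=w'$ and $b_{l+1}=2b_l^2/\lambda$. By induction, the polynomials with $n-(l+1)m<i\le n-lm$ are bounded on $B_{w'}$ by $b_l\le(2w'/\lambda)^{2^l}$. Only $l\le\lceil n/m\rceil$ occurs, so any product of distinct ones is bounded by $(2w'/\lambda)^{4m2^{n/m}}$. The other factors of a monomial are coordinates of $H_n$, and are bounded by their weight $w'$. Summing over monomials gives $P$ and the estimate.
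\end{proof}

\begin{lemma}\label{lem:start}
Let $0<r\le1/2$, and let $J$ be a positive integer with $w:=\frac12\sinh(2^Jr)\ge6/r$. Put $n=dJ$, and let $H=H_n$ with $\kappa_i=1$, $\beta_i=2$, and $\lambda_i=\lambda:=(3w)^{-J}$. For a suitable constant $C\ge1$, the following hold with $L_H=C2^{n/m}J\log w$.
\begin{itemize}
\item[(a)] If $\sigma\ge0$ and $b:=2\cosh(2^J\sigma)+1\le w$, then $|s_i|\le b$ on $E_\sigma^d\times\{0\}$ for all $i\le n+d$.
\item[(b)] If $h:E_r^d\to\Cx^W$ is real holomorphic and $\sup|h|\le e^{-L_H}$, then there is a real holomorphic $P$ with $|P|_w\le e^{L_H}\sup|h|$ and
\begin{equation*}
H\big((x,z)+h(x)\big)\doteq(\id+P)\big(H(x,z)\big).
\end{equation*}
The trajectories from $(x,0)+h(x)$, $x\in K$, are bounded by $4$.
\end{itemize}
\end{lemma}

\begin{proof}
Give every symbol weight $w$. Define the Chebyshev sequence $\tau_i=x_i$ for $1\le i\le d$ and $\tau_{i+d}=\tau_i^2-2$. The differences $\delta_i=\tau_i-s_i$ vanish for $1\le i\le d$ and satisfy
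\begin{equation*}
\delta_{i+d}=\delta_i(2s_i+\delta_i)-\lambda s_{i-m}.
\end{equation*}
Thus each $\delta_i$ is a polynomial in earlier symbols. Those created in the $l$th fold have mass at most $\lambda(3w)^l\le1$. Since $|\tau_i|\le2\cosh(2^J\sigma)$ on $E_\sigma^d$, part (a) follows by induction on $i$. In particular, $|s_i|\le3$ on $K\times\{0\}$.

The map $u\mapsto u^2-2$ takes $E_\sigma$ onto $E_{2\sigma}$. A holomorphic function on $E_\sigma$, where $\sigma\ge r$, splits into even and odd parts as
\begin{equation*}
F(u)=F_0(u^2-2)+uF_1(u^2-2).
\end{equation*}
We have $|u|\ge2\sinh\sigma\ge1/w$ on $\partial E_\sigma$, so the maximum principle bounds $F_0$ and $F_1$ by $w\sup|F|$. Splitting $J$ times in each variable gives
\begin{equation*}
h=\sum_{I\subset\{1,\dots,n\}}h_I(\tau_{n+1},\dots,\tau_{n+d})\prod_{i\in I}\tau_i .
\end{equation*}
Here $|h_I|\le w^n\sup|h|$ on $E_{2^Jr}^d$, which contains the polydisc of radius $4w$.

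Expand each $h_I$ in its Taylor series and substitute $\tau_i=s_i+\delta_i$, which has mass at most $2w$. This represents $h$ by series of mass at most $2^d(3w)^{2n}\sup|h|$. By \eqref{eq:propagate}, the $J$ folds multiply this mass by at most $(3w)^J$, and it stays below $1$. The perturbed real trajectories are therefore bounded by $4$. Lemma \ref{lem:fold} with $w'=w$ gives $P$.
\end{proof}

We will use Lemma \ref{lem:start} with $\rho\le1/2$ and $r\ge\rho/2$, and with the least $J$ for which $w\ge\rho^{-A}$. Here $A\ge10$ is an exponent to be chosen. Then $w\le6\rho^{-2A}$ and $2^J\le CA\Lambda/r$. The cost of $H$ is at most $CJ^2\log w$, so
\begin{equation}\label{eq:Hbounds}
\mathrm{cost}(H)\le C(A\Lambda)^3,\qquad L_H\le Cr^{-d/m}(A\Lambda)^{d+2}.
\end{equation}

\begin{lemma}\label{lem:exact}
There is a constant $C$ with the following property. Let $0<\rho\le1/2$, and let $h:E_\rho^d\to\Cx^W$ be real holomorphic with
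\begin{equation*}
\sup|h|\le\exp\big(-C\rho^{-d/m}\Lambda^{d+2}\big).
\end{equation*}
Then some control of cost at most $C\Lambda^3$ has flow $\Psi(x,z)\doteq(x,z)+h(x)$. Its trajectories from $K\times\{0\}$ are bounded by $5$.
\end{lemma}

\begin{proof}
We construct a reference control acting on $(x,z)$ and a corrected control acting on $(x,z)+h(x)$, and show that they end at the same place.

\noindent\textbf{Step 1} (parameters): Take $H$, $w$, $J$, and $\lambda$ as above, with $r=\rho$. Put $\theta=2^{d+1}$ and
\begin{equation*}
L_j=\theta^jC_1L_H,\qquad R_j=w^{(9/8)^j/4},\qquad n_j=d(J+j).
\end{equation*}
The constant $C_1$ is large and does not depend on $A$. In particular, $L_j\ge L_*$ and $R_j^4\le e^{L_j/10}$. By \eqref{eq:Hbounds}, $L_0$ is at most a fixed power of $A/\rho$, whereas $R_0\ge\rho^{-A/4}$. We can therefore choose $A$, independently of $\rho$, so that $R_0$ exceeds any given constant and $L_j^W\le R_j$ for all $j$. We may assume that $\sup|h|\le e^{-2L_0}$.

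Both controls begin with $H$ and continue in rounds $j=0,1,\dots$. In round $j$, the reference control performs one fold with $\kappa_i=1/R_j$, $\beta_i=0$, and $\lambda_i=1$. These folds have total cost $\sum_jd/R_j\le1/25$. By (E1), $|s_i|\le5$ on $K\times\{0\}$ for all $i$.

Let $Y_j(x,z)$ be the state under the corrected control at the start of round $j$. We maintain
\begin{equation}\label{eq:invariant}
Y_j\doteq(\id+P_j)\circ H_{n_j},\qquad|P_j|_{R_j^4}\le e^{-L_j},
\end{equation}
with $P_j$ real holomorphic. Lemma \ref{lem:start} gives this for $j=0$.

\noindent\textbf{Step 2} (correct): Apply Lemma \ref{lem:correct} to $-P_j$, with $v=P_j(y)$. Its flow replaces $P_j$ by $\Phi\circ(\id+P_j)-\id$, which is bounded by $e^{-4L_j/3}$ on the polydisc of radius $r_*R_j^4$. Repeat this a fixed number of times, until the error is at most $e^{-2\theta L_j}$. Since $R_0$ is large, the radius is still at least $2R_j^3$. We have used at most $CL_j^W$ fields of size at most $W/R_j^3$, at total cost at most $C/R_j^2$.

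\noindent\textbf{Step 3} (fold): The error is now a series in the coordinates of $H_{n_j}$. With weight $R_j^3$, its mass is at most $2^We^{-2\theta L_j}$. Perform the same fold as the reference control. By \eqref{eq:propagate}, the new error is a series in the $s_i$ with $i\le n_{j+1}$, and its mass has grown by a factor of at most $3R_j^3$.

Apply Lemma \ref{lem:fold} with $n=n_{j+1}$ and with weights $R_j^3$ and $R_{j+1}^4$. This is allowed because $\kappa=1/R_j$ and $R_{j+1}^4=R_j^{9/2}\le R_j^5/3$. The logarithm of the total factor lost in this step is at most
\begin{equation*}
\log(3\cdot2^WR_j^3)+4m2^{n_{j+1}/m}\log(2R_{j+1}^4/\lambda)\le C\theta^jL_H .
\end{equation*}
For large $C_1$, this is at most $L_j$. Since $2\theta-1\ge\theta$, we obtain \eqref{eq:invariant} for $j+1$.

\noindent\textbf{Step 4} (limit): After $H$, the corrected control has cost at most $C\sum_j1/R_j\le1/25$, so its real trajectories are also bounded by $5$. When each field $X$ is run as $X/|X|$ for time $|X|$, both controls are bounded and have finite horizons. Let $H_\infty$ and $\widetilde H_\infty$ be their flows. The states and their derivatives in $(x,z)$ converge as $j\to\infty$, and $P_j\to0$ in $C^1$ on bounded sets. Hence \eqref{eq:invariant} gives
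\begin{equation*}
\widetilde H_\infty\big((x,z)+h(x)\big)\doteq H_\infty(x,z).
\end{equation*}
Run the reference control, and then run the corrected control in reverse. The cost bound follows from \eqref{eq:Hbounds}.
\end{proof}

\begin{remark}
This control has countably many constant segments, which accumulate at a single time. The number of fields in round $j$ grows exponentially in $j$, while their sizes decay doubly exponentially. In each half of the control, the $l$th field is thus smaller than every power of $1/l$. Running it for time $l^{-2}$ with a rescaled smooth bump profile gives a $C^\infty$ control with the same flow and cost.
\end{remark}

The first theorem also uses Cartan's extension theorem: a holomorphic function on a closed complex submanifold of an open polydisc extends holomorphically to the polydisc \cite[Ch.~VII]{Hormander}.

\begin{theorem}\label{thm:depth}
A function $f:[0,1]^d\to\Reals$ is computed by some quadratic neural ODE if and only if it is analytic. For every analytic $f$, with $\rho=\rho(f)$,
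\begin{alignat*}{2}
T_W(f)&\ge\tfrac13\log\big(1/(2\rho)\big)\quad&&\text{for all }W,\\
T_W(f)&\le C_d\log(1/\rho)&&\text{for all }W\ge d+3,\\
T_W(f)&\le C_d\log^3(1/\rho)&&\text{for all }W\ge d+1,
\end{alignat*}
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
\textbf{Step 1} (lower bound): The trajectories of an ODE that computes $f$ are bounded by compactness, so it can be normalized. If its depth is then $T$, (E2) shows that its output is holomorphic within distance $e^{-3T}$ of the cube. Thus $f$ is analytic and $\rho\ge\min\{1/2,e^{-3T}\}$.

\noindent\textbf{Step 2} (width $d+1$): Replace $x$ by $4x-2$, at constant cost. In the new variable, the inputs fill $K$, and $f$ is bounded and holomorphic on $E_\rho^d$. Apply Lemma \ref{lem:exact} to $h=(0,\epsilon f)$ with $\epsilon>0$ small enough, and read out $y_{d+1}/\epsilon$.

\noindent\textbf{Step 3} (fast Chebyshev shears): Define polynomials $p_N$ by $p_N(2\cosh\zeta)=2\cosh N\zeta$. For the Fibonacci numbers $N_0=0$, $N_1=N_2=1,\dots$, we have the trace identity
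\begin{equation*}
p_{N_{i+1}}=p_{N_i}p_{N_{i-1}}-p_{N_{i-2}} .
\end{equation*}
Suppose that one coordinate holds $u\in[-2,2]$ and two work coordinates hold zero. Affine shears produce $(2,u,u)=(p_{N_0},p_{N_1},p_{N_2})$. Each use of the identity advances this triple, up to known signs, by one quadratic shear of cost $1$. All three values stay in $[-2,2]$. For a Fibonacci number $N$, we can thus compute $p_N(u)$, add it to a fourth coordinate, and undo the computation, at cost $O(\log N)$.

\noindent\textbf{Step 4} (width $d+3$): Rescale as in Step 2, and choose a Fibonacci number $N\in[3/\rho,6/\rho]$. Use coordinates $d+2$ and $d+3$ as work coordinates. Add $p_N(x_1)$ to coordinate $d+1$, and then add $p_N(x_i)$ to coordinate $i-1$ for $i=2,\dots,d$. The first $d+1$ coordinates now hold a vector $\Gamma(x)\in[-4,4]^{d+1}$, whose entries are $x_d$ and
\begin{equation*}
x_{i-1}+p_N(x_i),\qquad i=1,\dots,d,\qquad x_0:=0 .
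\end{equation*}
The map $\Gamma$ is the restriction of a polynomial automorphism of $\Cx^{d+1}$ to a hyperplane, so it is a closed embedding of $\Cx^d$.

We claim that $|\Gamma(x)|<10$ implies $x\in E_\rho^d$. Suppose that $|x_{i-1}|\le3$, and write $x_i=2\cosh\zeta$. Then
\begin{equation*}
2\sinh(N|\mathrm{Re}\,\zeta|)\le|p_N(x_i)|<13,
\end{equation*}
so $|\mathrm{Re}\,\zeta|<3/N\le\rho$. Hence $x_i\in E_\rho$ and $|x_i|\le3$, and the claim follows by induction.

By Cartan's theorem, $f=F\circ\Gamma$ on $K$ for some $F$ that is holomorphic on the polydisc of radius $10$. Averaging $F(u)$ with $\overline{F(\bar u)}$ makes it real. Halve the state, and use Lemma \ref{lem:exact} with $d+1$ inputs, two spare coordinates, and parameter $1/2$. For small $\epsilon>0$, it writes $\epsilon F(2u)$ into coordinate $d+2$ at a cost that depends only on $d$. At $u=\Gamma(x)/2$, this value is $\epsilon f(x)$.
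\end{proof}

Width $d+1$ cannot be reduced. At width $d$, the flow is a local diffeomorphism of the input space, so a nonconstant output has no critical points; see \cite{KK}.

Theorem \ref{thm:depth} places no limit on the gain. Lemma \ref{lem:exact} bounds its logarithm on $\cA_\rho$ by about $\rho^{-d/m}$. To lower it, we split the target into pieces that are singular near only a small part of the cube, and magnify that part before treating each piece.

\begin{lemma}\label{lem:local}
There is a constant $r_0\in(0,1/2]$ such that the following holds for all small $\rho$ and all $r\in[\rho,r_0]$. There is a family $\cM$ of at most $Cr/\rho$ real holomorphic functions on $D_\rho$, each taking $[0,1]$ into $[-2,2]$, with the properties below. Put
\begin{equation*}
\Omega_\sigma=\{x\in D_\rho:\mu(x)\in E_\sigma\text{ for all }\mu\in\cM\},
\end{equation*}
let $\eta=1/(300d\Lambda)$, and let tuples $\mu\in\cM^d$ act coordinatewise.
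\begin{itemize}
\item[(a)] $D_{\rho^3}\subset\Omega_{r/2}\subset\Omega_r\subset D_{\rho/2}$.
\item[(b)] For each $\mu\in\cM^d$, there is a control of cost at most $C\Lambda$ whose trajectories from $D_\rho^d\times\{0\}$ are bounded by $6$, and whose flow satisfies
\begin{equation*}
\Psi_\mu(x,0)=(\mu(x),0),\quad D\Psi_\mu(x,0)=\Delta_\mu(\mu(x)).
\end{equation*}
Here $\Delta_\mu$ is a real entire matrix function, bounded by $C/\rho$ on $E_{1/2}^d$.
\item[(c)] Let $\sigma\le r$ and $\sigma':=\sigma-2\eta r\ge r/2$. Every bounded real holomorphic map $h$ on $\Omega_\sigma^d$ can be written as $\sum_{\mu\in\cM^d}h_\mu\circ\mu$ on $\Omega_{\sigma'}^d$, where each $h_\mu$ is real holomorphic on $E_{\sigma'}^d$ and bounded by $\rho^{-C}\sup|h|$.
\end{itemize}
\end{lemma}

\begin{proof}
For a small constant $\epsilon_0>0$, consider
\begin{align*}
\varphi_1(u)&=\epsilon_0^{-1}\arctan(\epsilon_0u),\\
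\varphi_2(u)&=u+\arctan\frac{\epsilon_0\sin u\cos u}{1+\epsilon_0\sin^2u},
\end{align*}
and note that $\tan\varphi_2(u)=(1+\epsilon_0)\tan u$. Fix $\epsilon_0$ so small that Lemma \ref{lem:exact}, with parameter $1/2$, realizes either map in any one input coordinate.

Choose $M=\epsilon_0(1+\epsilon_0)^l$ in $[40r/\rho,80r/\rho]$, with $l$ an integer. Then $l\le C\Lambda$, and $M\rho\le1/8$ if $r_0$ is small. Let $\cM$ consist of
\begin{gather*}
\mu_a(x)=\arctan\big(M(x-a)\big),\qquad a\in[0,1]\cap M^{-1}\mathbb Z,\\
\mu_-(x)=\frac{4Mx}{1+Mx}-2,\qquad\mu_+(x)=-\mu_-(1-x).
\end{gather*}
Each satisfies $|\mu'|\le CM$ on $D_\rho$.

\noindent\textbf{Step 1} (domains): The distance from $[-2,2]$ to $\partial E_{r/2}$ is at least $r^2/4>CM\rho^3$. This gives the first inclusion in (a).

For the last inclusion, let $x\in\Omega_r$. Choose $a$ so that $\xi=M(x-a)$ has $|\mathrm{Re}\,\xi|\le9/8$. The identity
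\begin{equation*}
\tanh(2\,\mathrm{Im}\arctan\xi)=2\,\mathrm{Im}\,\xi/(1+|\xi|^2)
\end{equation*}
gives $|\mathrm{Im}\,\xi|\le3|\mathrm{Im}\,\mu_a(x)|\le9r$. Hence $|\mathrm{Im}\,x|<\rho/4$. If $\mathrm{Re}\,x\le-\rho/4$, then $\xi=Mx$ satisfies $\mathrm{Re}\,\xi+|\xi|^2\le-M\rho/8\le-5r$. It follows that $\mathrm{Re}\,\mu_-(x)\le-2-10r$, which is impossible in $E_r$. The other endpoint is symmetric, so $x\in D_{\rho/2}$.

\noindent\textbf{Step 2} (realization): To obtain $\mu_a$, translate by $-a$, perform $\varphi_1$, multiply by $\epsilon_0$, and perform $\varphi_2$ a total of $l$ times. To obtain $\mu_-$, run $\dot u=-u^2$ for unit time, run $\dot u=u(1-u)$ for time $\log M$, and replace $u$ by $4u-2$. A translation and the reflected fields give $\mu_+$.

Treating the coordinates in turn gives $O(\Lambda)$ stages of bounded cost, with real trajectories bounded by $5$. Each partial composition of the scalar maps has derivative $O(M)$ on $D_\rho$. It thus takes $D_\rho$ to within $O(r_0)$ of the image of $[0,1]$. For small $r_0$, induction over the stages, using (E2) and the identity theorem, shows that the complex trajectories are bounded by $6$ and follow the same formulas.

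Lemma \ref{lem:exact} also matches first derivatives. Hence $D\Psi_\mu(x,0)$ is diagonal, with entries $\mu_i'(x_i)$ and $1$. In terms of $u=\mu_i(x_i)$, the former equal $M\cos^2u$ or $M(2\pm u)^2/4$. This proves (b).

\noindent\textbf{Step 3} (splitting): We construct integral operators in one variable. Applying them in each variable gives (c).

Let $\sigma''=\sigma-\eta r$. The boundaries of $E_{\sigma'}$, $E_{\sigma''}$, and $E_\sigma$ are at least $\eta r^2\ge\rho^3$ apart. Choose a smooth cutoff $\chi$ that is symmetric under conjugation, is compactly supported in $E_\sigma$, equals $1$ on $E_{\sigma''}$, and has $|\nabla\chi|\le C\rho^{-3}$. By (a), the product of all the $\chi\circ\mu$ has compact support in $\Omega_\sigma$. The Cauchy--Pompeiu formula gives $h=\sum_\mu g_\mu$ on $\Omega_{\sigma'}$, where
\begin{equation*}
g_\mu(x)=\frac1\pi\int\frac{h(\zeta)\,\bar\partial(\chi\circ\mu)(\zeta)}{x-\zeta}\prod_{\nu\ne\mu}\chi(\nu(\zeta))\,d^2\zeta .
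\end{equation*}
The integrand is supported where $\zeta\in D_{\rho/2}$ and $\mu(\zeta)\notin E_{\sigma''}$.

Each $\mu$ has a meromorphic left inverse $\psi$, which is either $a+M^{-1}\tan u$ or a M\"obius map. If $u\in E_{\sigma'}$ and $\psi(u)\in D_\rho$, then $\mu(\psi(u))\in E_{\sigma'}$. Indeed, this point is either $u$ or the translate of $u$ by a multiple of $\pi$ that is closest to the imaginary axis.

It follows that $|\psi(u)-\zeta|\ge\rho^5$ for every $u\in E_{\sigma'}$ and every $\zeta$ in the support. Otherwise $\psi(u)$ would lie in $D_\rho$, and $\mu(\psi(u))$ would be within $CM\rho^5<\rho^3$ of $\mu(\zeta)$. Since $g_\mu$ is also holomorphic at infinity, $h_\mu=g_\mu\circ\psi$ is holomorphic on $E_{\sigma'}$ and has the stated bound. It is real by symmetry.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
For every $W>d$, there is a constant $C$ such that the following holds for $0<\rho<1/C$, $T\ge\log^5(1/\rho)$, and $G\ge0$. If
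\begin{equation}\label{eq:sufficient}
T\,(T+G)^{W-d}\ge\rho^{-d}\log^C(1/\rho),
\end{equation}
then every $f\in\cA_\rho$ is computed by a normalized quadratic neural ODE of width $W$, depth at most $T$, and gain at most $e^G$. Conversely, if every $f\in\cA_\rho$ is so computed, then
\begin{equation}\label{eq:necessary}
T\,(T+G)^{W-d}\ge\rho^{-d}/C .
\end{equation}
\end{theorem}

\begin{proof}
Fix $r\in[\rho,r_0]$ and use the notation of Lemma \ref{lem:local}. Put $G_r=C_2r^{-d/m}\Lambda^{d+2}$, with $C_2$ large. We will steer the states $(x,e^{-G_r}f(x),0)$ to $(x,0)$, and then reverse the control.

\noindent\textbf{Step 1} (one piece): Suppose that the current states are $(x,0)+h(x)$, where $h$ is real holomorphic on $\Omega_\sigma^d$ and
\begin{equation*}
\sup|h|\le e^{-L},\qquad G_r\le L\le\rho^{-4d}.
\end{equation*}
Put $\sigma_i=\sigma-i\eta r$, and assume that $\sigma\le r$ and $\sigma_3\ge r/2$. Split $h$ by Lemma \ref{lem:local}(c), and fix $\mu\in\cM^d$.

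Apply Lemma \ref{lem:start} to the map $k=-\Delta_\mu h_\mu$ on $E_{\sigma_2}^d$, with the least $J$ for which $w\ge\rho^{-A}$. Choose the constant $A$ so that
\begin{equation*}
15e^{-A/(300d)}<r_*,\qquad W\rho^{-4dW}/w\le1/25 .
\end{equation*}
Since $e^{2^J\sigma_2}\le5w$ and $\sigma_3\le(1-\eta)\sigma_2$, Lemma \ref{lem:start}(a) gives
\begin{equation*}
|s_i|\le15w^{1-\eta}<r_*w\quad\text{on }E_{\sigma_3}^d\times\{0\}.
\end{equation*}
By \eqref{eq:Hbounds}, for large $C_2$ the map $P$ from Lemma \ref{lem:start}(b) satisfies $|P|_w\le e^{-0.9L}$. The identity theorem gives
\begin{equation}\label{eq:Pk}
P(H(u,0))=H\big((u,0)+k(u)\big)-H(u,0)
\end{equation}
for all $u\in E_{\sigma_3}^d$. Let $\Phi$ be the flow given by Lemma \ref{lem:correct} for $P$, with parameters $w$ and $0.9L$. Its cost is at most $1/25$. Put $\Gamma=H\circ\Psi_\mu$. Then $\Theta_\mu=\Gamma^{-1}\circ\Phi\circ\Gamma$ is the flow of a control of cost at most $C\Lambda^3$.

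Fix $x\in\Omega_{\sigma_3}^d$, and write $y_0=(x,0)$, $u=\mu(x)$, and $p=\Gamma(y_0)$. For some $\Xi\le\exp(C\Lambda^3)$, the maps $H$, $\Gamma$, and $\Gamma^{-1}$ are holomorphic on the balls of radius $1/\Xi$ about $(u,0)$, $y_0$, and $p$, with first and second derivatives bounded by $\Xi$. For $\Psi_\mu$ and its inverse, such bounds follow from (E2) and Cauchy's estimates. The maps $H^{\pm1}$ are compositions of $O(\Lambda)$ quadratic maps with coefficients at most $2/\lambda=e^{O(\Lambda^2)}$, evaluated near points bounded by $w$. This gives the bounds for them.

Increase $C_2$ so that $\Xi$, the number of tuples $\mu$, and the fixed powers of $1/\rho$ above are all at most $e^{L/100}$. Taylor's theorem in \eqref{eq:Pk} and the chain rule give
\begin{equation*}
P(p)=-D\Gamma(y_0)\,h_\mu(u)+O(e^{-1.5L}).
\end{equation*}
Let $|y-y_0|\le e^{-0.8L}$. Lemma \ref{lem:correct} with $v=\Gamma(y)-p$, followed by Taylor's theorem, gives
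\begin{align*}
\Phi(\Gamma(y))&=\Gamma(y)+P(p)+O(e^{-1.2L})\\
&=\Gamma\big(y-h_\mu(u)\big)+O(e^{-1.2L}).
\end{align*}
Therefore
\begin{equation}\label{eq:piece}
\Theta_\mu(y)=y-h_\mu(\mu(x))+O(e^{-1.19L}).
\end{equation}
For real inputs, the trajectory stays within $1$ of the unperturbed one during $\Gamma$ and $\Gamma^{-1}$, and (E1) applies during $\Phi$. It is thus bounded by $7$.

\noindent\textbf{Step 2} (iteration): Perform all the $\Theta_\mu$ in turn. By \eqref{eq:piece}, the state stays within $e^{-0.8L}$ of $y_0$ between them, and the pieces subtracted add up to $h(x)$. The new error is real holomorphic on $\Omega_{\sigma_3}^d$ and at most $e^{-1.1L}$. This sweep costs at most $C(r/\rho)^d\Lambda^3$.

Start with $\sigma=r$ and $L=G_r$. After at most $50d\Lambda$ sweeps, $L$ exceeds $\rho^{-4d}$, and $\sigma$ has fallen by at most $150d\Lambda\eta r=r/2$. By Lemma \ref{lem:local}(a), the remaining error is at most $\exp(-\rho^{-4d})$ on $D_{\rho^3}^d$. In the variable $4x-2$, Lemma \ref{lem:exact} applies with parameter $\rho^3$, and the reverse of its control removes this error exactly.

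After reversing the whole control and normalizing, we have computed $f$ with gain $7e^{G_r}$ and depth at most
\begin{equation*}
T_r:=C_3(r/\rho)^d\Lambda^4 .
\end{equation*}

\noindent\textbf{Step 3} (choice of $r$): Since $T\ge\Lambda^5$, we have $T_\rho\le T/2$ for small $\rho$. Take the largest $r\le r_0$ with $T_r\le T/2$. If $r=r_0$, then $G_r+\log7\le T_r\le T/2$. Otherwise $T_r=T/2$, and
\begin{equation*}
G_r^m=2C_2^mC_3\,\rho^{-d}\Lambda^{m(d+2)+4}/T .
\end{equation*}
For a large exponent $C$, condition \eqref{eq:sufficient} then gives $G_r+\log7\le(T+G)/2$. In both cases, running $\dot y_{d+1}=y_{d+1}$ for time $\max\{0,G_r+\log7-G\}\le T/2$ brings the gain down to at most $e^G$. This coordinate stays bounded by $|f|\le1$, which proves sufficiency.

\noindent\textbf{Step 4} (many targets): For the converse, put $S=T+G\ge\Lambda$ and $N=\lceil S/\rho\rceil$. Consider the functions
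\begin{equation*}
\epsilon\sum_{k\in\{1,\dots,N\}^d}\alpha_k\cos(2\pi k^\Tr x),\qquad\alpha_k\in\{0,1,\dots,\lceil e^S\rceil\}.
\end{equation*}
Each cosine is bounded by $e^{2\pi dN\rho}$ on $D_\rho^d$. Hence all these functions lie in $\cA_\rho$ when $\epsilon=e^{-C_4S}$ with $C_4$ large. There are at least $\exp(\rho^{-d}S^{d+1})$ of them. By orthogonality, any two differ by at least $\epsilon/2$ somewhere on the cube.

\noindent\textbf{Step 5} (few ODEs): Extend each normalized control by zero to $[0,T]$, and cut this interval into $\lceil25T\rceil$ equal parts. By (E1), the flow over each part is holomorphic on $B_4$ and bounded by $5$. Its Taylor coefficients of degree $l$ are thus at most $5\cdot4^{-l}$, and it is $C$-Lipschitz on the closed unit polydisc.

Label the ODE by the entries of $c$ and by all these coefficients of degree at most $C_5S$, each rounded to a multiple of $e^{-C_5S}$. Take two ODEs with the same label. For large $C_5$, their corresponding flows differ by at most $e^{-C_5S/2}$ on the closed unit polydisc, which contains all their trajectories. Their outputs therefore differ by at most
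\begin{equation*}
e^Ge^{CT}e^{-C_5S/2}+We^{-C_5S},
\end{equation*}
where $C$ does not depend on $C_5$. Fix $C_5$ so that this is less than $\epsilon/2$. The functions of Step 4 then need distinct labels.

A label consists of $O(TS^W)$ numbers, each with $e^{O(S)}$ possible values. Hence $\rho^{-d}S^{d+1}\le CTS^{W+1}$, which is \eqref{eq:necessary}.
\end{proof}

With $G=0$, Theorem \ref{thm:tradeoff} shows that the optimal depth for $\cA_\rho$ is $\rho^{-d/(W-d+1)}$, up to a power of $\Lambda$. With $T=\Lambda^5$, the logarithm of the optimal gain is $\rho^{-d/(W-d)}$, again up to a power of $\Lambda$. We finish with the two classes of targets considered in \cite{HR}.

\begin{corollary}\label{cor:tanh}
Let $f:[0,1]^d\to\Reals$ be a feedforward $\tanh$ network with $\widetilde D\ge1$ hidden layers of arbitrary widths. Assume that every row of every hidden weight matrix has $\ell^1$ norm at most $M$, where $M\ge1$. Then $f$ is computed exactly by a normalized quadratic neural ODE of width $d+3$ and depth at most $C_d\widetilde D\log(2M)$, with unrestricted gain.
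\end{corollary}

\begin{proof}
We have $|\tanh'|\le2$ on the strip $|\mathrm{Im}\,\zeta|\le\pi/4$. A complex input perturbation smaller than $(2M)^{-\widetilde D}$ therefore grows by a factor of at most $2M$ per layer, and moves every preactivation by less than $1/2$. Hence $\rho(f)\ge(2M)^{-\widetilde D}$, and Theorem \ref{thm:depth} applies.
\end{proof}

\begin{corollary}\label{cor:sobolev}
Fix $W>d$ and $n\ge1$. For small $\epsilon>0$, every $f$ in the unit ball of $\cW^{n,\infty}([0,1]^d)$ is uniformly approximated within $\epsilon$ by a normalized quadratic neural ODE of width $W$, gain at most $1$, and depth at most
\begin{equation*}
\epsilon^{-\frac{d}{n(W+1)}}\log^C(1/\epsilon),
\end{equation*}
where $C$ depends on $d$, $W$, and $n$.
\end{corollary}

\begin{proof}
Extend $f$ to $[-1,2]^d$ with comparable Sobolev norm. Jackson's theorem \cite{Timan} gives a polynomial $p$ of degree at most $N=\lceil C\epsilon^{-1/n}\rceil$ that is within $\epsilon/2$ of the extension. After division by $1+\epsilon/2$, we have $|p|\le1$ and $|f-p|\le\epsilon$ on $[0,1]^d$. Bernstein's growth inequality \cite{Timan} gives $|p|\le Ce^{CN\rho}$ on $D_\rho^d$.

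Take $\rho=N^{-(m+1)/(W+1)}$, so that
\begin{equation*}
\rho^{-d/(m+1)}=N\rho=N^{d/(W+1)}.
\end{equation*}
The construction in Theorem \ref{thm:tradeoff}, with $G=0$, places $p/(Ce^{CN\rho})$ in coordinate $d+1$. Expanding that coordinate for time $O(N\rho)$ produces $p$.
\end{proof}

The proof of Corollary \ref{cor:tanh} uses only that the activation is holomorphic with bounded derivative on a strip. With different constants, it also covers the logistic, $\arctan$, and softplus activations.

\section{Conclusion}

For exact computation by quadratic neural ODEs, depth and width have distinct roles. Depth determines how close to the inputs a singularity can lie, and extra width beyond $d+3$ changes the required depth by at most a constant factor and an additive constant. Width determines how much amplification the output needs. When the amplification must be paid for in time, the width enters the exponent of the optimal depth.

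Three questions remain. At widths $d+1$ and $d+2$, our bounds for an individual function leave a gap between $\log(1/\rho)$ and $\log^3(1/\rho)$. We have not determined the logarithmic factors in Theorem \ref{thm:tradeoff}, or how its constants grow with $W$. Finally, the folds rely on the homogeneity of quadratic fields, and we do not know whether the same laws hold for neural ODEs with bounded analytic activations.

\end{document}
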